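# Mixing Time and Stationary Welfare of Logit Dynamics for a Team with Dissenters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study logit dynamics for games in which $n$ players, the *team*, share one utility function, while $k$ further players, the *dissenters*, have utilities of their own. Every player has two strategies, utilities lie in $[0,1]$, and $1\le k\le n$. Without dissenters, as in the OR and XOR games, the mixing time is at most polynomial in $n$ and $e^\beta$, where $\beta$ is the inverse noise. We ask how much of this survives the arrival of a few dissenters.

Let $\Gamma=n\log(1+ke^\beta/n)$. We prove that every such game mixes within $O(ne^\beta\log n)+ne^{O(\Gamma)}$ steps. For large $n$ and each $k$, we give a single win–lose game that needs $ne^{\Omega(\Gamma)}$ steps for all $\beta$ above an absolute constant. Hence one dissenter, even one who only tosses a coin, can make the mixing time doubly exponential in $\beta$ for $\beta$ up to $\log n$. The range in which polynomial mixing is guaranteed shrinks from $\beta=O(\log n)$ to $\beta\le\log\log n+O(1)$.

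We also bound the stationary probability of low team payoffs. Conversely, we show that one dissenter can make the team's welfare fall from almost $n$ at $\beta=0$ to $O(1)$ as $\beta\to\infty$.

## 1 Introduction

In the logit dynamics [5], a randomly chosen player revises her strategy at each step, and her preference for the better strategy is governed by a parameter $\beta\ge0$. Auletta, Ferraioli, Pasquale and Persiano [2] proposed the stationary distribution of this chain as a solution concept. They assessed it through its expected social welfare and through the time needed to approach it.

Their two main $n$-player examples are the OR game and the XOR game. In both, all players win or lose together, and the mixing time is polynomial for $\beta=O(\log n)$. Their one example without a potential is Matching Pennies. This is the two-player XOR game with the preferences of one player reversed, and it mixes in constant time for every $\beta$. Across all their examples, the mixing time is either bounded in $\beta$ or exponential in $\beta$.

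These examples suggest a question. *What happens to a team with a bounded common payoff when one player, or a few, do not share that payoff?* One might expect little change, since a dissenter moves only once in about $n$ steps and controls only one bit. We show that the change is drastic, and we determine its worst-case size.

**Related Works and Our Results.**

*Potential games.* Auletta, Ferraioli, Pasquale, Penna and Persiano [1, Lemma 3.3] bound the relaxation time of a two-strategy potential game by $4ne^{\beta\Delta\Phi}$, where $\Delta\Phi$ is the range of the potential. This covers teams without dissenters. The argument uses reversibility and the Gibbs formula, and one dissenter can destroy both. For our games, the only general upper bound we know of is the elementary $e^{O(n(1+\beta))}$. Results for near-potential games [7] and for perturbed log-linear learning [11] concern small perturbations, whereas a dissenter's utility may be opposite to the team's.

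*Deviating players.* Teams facing an adversary go back to von Stengel and Koller [19]. The effect of confused, stubborn or adversarial players on stochastic stability is studied in [9, 15, 18]. Brown, Borowski and Marden [6] show that one communication failure can make the stochastically stable states of an identical-interest game arbitrarily bad. So the qualitative fragility of welfare as $\beta\to\infty$ is known. Our concern is with quantitative bounds at finite $\beta$, above all for the mixing time.

*Changing environments.* Our slow game is a discrete flashing ratchet [16], with a period-three rule reminiscent of Parrondo's games [8]. Random walks on changing graphs can be exponentially slow [3]. Saloff-Coste and Zúñiga [17] apply log-Sobolev inequalities to time-inhomogeneous chains under stability assumptions on the evolving distribution. In our setting, controlling that distribution is the main difficulty.

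*Our work.* Assume two strategies per player, utilities in $[0,1]$ and $1\le k\le n$, and put $\Gamma=n\log(1+ke^\beta/n)$.

- Every game with $n$ team players and $k$ dissenters has mixing time at most $64ne^\beta\log n+ne^{O(\Gamma)}$, for every $\beta\ge0$ (Theorem 9).
- For $n$ above an absolute constant and each $k$, one game with payoffs in $\{0,1\}$ has mixing time $ne^{\Omega(\Gamma)}$ for all $\beta$ above an absolute constant. The dissenters may be opposed to the team or simply indifferent (Theorem 7). In this range of $n$ and $\beta$, the worst-case mixing time is therefore polynomial in $n$ exactly when $ke^\beta=O(\log n)$.
- Suppose that, whatever the dissenters play, at most an $\varepsilon$ fraction of team profiles pay at most $a$. Then such payoffs have stationary probability at most $k(\beta+2)e^{a\beta}/\log(1/\varepsilon)$ (Theorem 8). On the other hand, one dissenter can make a highly rational team do far worse than random play (Theorem 6).

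For one dissenter, $\Gamma$ has order $e^\beta$ when $\beta\le\log n$, and order $n\beta$ when $\beta\ge2\log n$. The first range shows a behavior absent from the examples of [2]: the mixing time is doubly exponential in $\beta$.

The upper bound uses a quadratic Lyapunov function adapted to the dissenters' current profile, together with a weak Harnack inequality on the hypercube. For the latter we combine Moser's test functions [13] with Herbst's argument (see [10]).

**Organization of the paper.** Section 2 collects the tools and Section 3 defines the model. Section 4 studies the ratchet game. Section 5 proves the bounds that hold for all games in the class. Section 6 lists open problems.

*Notation.* Logarithms are natural, and $|\mathbf x|$ is the number of ones in $\mathbf x$. All implicit constants are absolute. We make no attempt to optimize them.

## 2 Markov chains summary and notation

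For an ergodic chain with transition matrix $P$ and stationary distribution $\pi$, let $d(t)=\max_x\|P^t(x,\cdot)-\pi\|_{\rm TV}$ and $t_{\rm mix}=\min\{t:d(t)\le1/4\}$. We use two standard facts [12]. First, $d(t)\le\max_{x,y}\|P^t(x,\cdot)-P^t(y,\cdot)\|_{\rm TV}$. Second, the stationary flow into any set equals the stationary flow out of it.

**Functions on the hypercube.** The symbol $\mathbf E$ without a subscript denotes the uniform average over $\{0,1\}^n$. We write $\langle g,g'\rangle=\mathbf E[gg']$ and $\|g\|_\theta=(\mathbf E|g|^\theta)^{1/\theta}$, and we allow $\theta<1$ when $g>0$. For $g\ge0$, let $\mathrm{Ent}(g)=\mathbf E[g\log g]-\mathbf Eg\log\mathbf Eg$.

Let $g^{(i)}$ be $g$ evaluated after flipping coordinate $i$. The operator $\mathcal Ng=\frac12\sum_i(g-g^{(i)})$ multiplies the Fourier coefficient $\hat g(S)$ by $|S|$. The next two theorems, due to Bonami and to Gross, hold for every real function $g$ on $\{0,1\}^n$ (see [14, Chapters 9 and 10]).

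**Theorem 1 (Hypercontractivity).** $\sum_S3^{-|S|}\hat g(S)^2\le\|g\|_{4/3}^2$.

**Theorem 2 (Log-Sobolev inequality).** $\mathrm{Ent}(g^2)\le\frac12\mathbf E\sum_i(g-g^{(i)})^2$.

## 3 The model and the problem

**Definition 3 (Team game).** An *$(n,k)$-team game*, where $1\le k\le n$, has $N=n+k$ players, each with strategies $\{0,1\}$. A profile is a pair $(\mathbf x,\mathbf z)\in\{0,1\}^n\times\{0,1\}^k$. The $n$ team players have a common utility $f(\mathbf x,\mathbf z)\in[0,1]$. The $k$ dissenters have arbitrary utilities in $[0,1]$. The dissenters are *hostile* if they all have utility $1-f$, and *indifferent* if they all have constant utility.

At each step, the logit dynamics selects one of the $N$ players uniformly at random. She chooses each strategy with probability proportional to $e^{\beta u}$, where $u$ is the utility it would give her. An indifferent dissenter thus tosses a fair coin. We measure social welfare by the team's total utility $W=nf$.

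Throughout,
$$B=e^\beta,\qquad \Gamma=n\log(1+kB/n).$$
Concavity of the logarithm and Bernoulli's inequality give
$$(\log2)\min\{n,kB\}\le\Gamma\le kB,\qquad \Gamma\ge k\log(1+B)\ge k\log 2,\qquad e^\Gamma\ge kB. \tag{1}$$

### 3.1 Two simple examples

**A team alone.** Without dissenters, $\pi$ is proportional to $e^{\beta f}$. Then $\frac{d}{d\beta}\mathbf E_\pi[W]=n\,\mathrm{Var}_\pi(f)\ge0$, and the welfare tends to its optimum as $\beta\to\infty$. The bound of [1] gives $t_{\rm mix}=O(nB(n+\beta))$.

**XOR against one opponent.** Take one hostile dissenter, and let $f=1$ if the total number of ones is even and $f=0$ otherwise. For $n=1$ this is Matching Pennies. The value of $f$ is a two-state chain whose losing state has stationary probability
$$\frac{n+B}{(n+1)(1+B)}.$$
As $\beta\to\infty$, the opponent costs the team only a $1/(n+1)$ fraction of its welfare. Section 4 shows that other games are much less robust.

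### 3.2 Description of the operators

Write $P=\frac nNQ+\frac kND$, where $Q$ updates a uniformly random team player and $D$ updates a uniformly random dissenter. We represent a measure $p$ on profiles by its densities $p_{\mathbf z}(\mathbf x)=2^np(\mathbf x,\mathbf z)$, and we set $\|p\|^2=\sum_{\mathbf z}\mathbf E[p_{\mathbf z}^2]$.

Fix $\mathbf z$, and omit it from the notation when it is clear. Define
$$w=e^{\beta f(\cdot,\mathbf z)}\in[1,B],\qquad c_i=\frac{w\,w^{(i)}}{w+w^{(i)}}\ge\frac12,\qquad Ag=\sum_ic_i\,(g-g^{(i)}).$$
Then
$$\langle g',Ag\rangle=\tfrac12\mathbf E\sum_ic_i(g'-g'^{(i)})(g-g^{(i)}), \tag{2}$$
so $A$ is symmetric and $A\succeq\mathcal N$.

On a density $q$, the team kernel acts by $qQ=q-\frac1nA(q/w)$. It is reversible with respect to the Gibbs density $\gamma=w/\mathbf Ew$. It is also an average of conditional expectations, so its eigenvalues lie in $[0,1]$.

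Let $G=(A+kw)^{-1}$, where $w$ acts by multiplication, and let $\omega_s=\frac kN(\frac nN)^s$. Summing a geometric series gives
$$kw\,Gq=\sum_{s\ge0}\omega_s\,qQ^s. \tag{3}$$
In particular, $G$ has positive entries. Our Lyapunov function is
$$V(p)=\sum_{\mathbf z}\langle p_{\mathbf z},G_{\mathbf z}p_{\mathbf z}\rangle .$$
It is convex, and it is increasing on nonnegative measures.

## 4 The ratchet game

**Definition 4 (Ratchet game).** Let $h$ be a positive integer with $m=18h\le n$, and let $0<a\le1$. Fix a block of $m$ team players. The *level* $\ell$ is the distance between $9h$ and the number of ones in the block. The *phase* $\phi$ is the XOR of the dissenters' strategies. In the game $\mathcal R(h,a)$, the team utility is $1$ when $\ell<3h$. When $\ell\ge3h$, it is given by the table below.

| | $\ell\equiv0 \pmod 3$ | $\ell\equiv1 \pmod 3$ | $\ell\equiv2 \pmod 3$ |
|---|---|---|---|
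| $\phi=0$ | $0$ | $a$ | $a$ |
| $\phi=1$ | $0$ | $a$ | $0$ |

The dissenters are either hostile or indifferent. All results of this section hold in both cases.

In the range of the table, levels divisible by three act as walls. A change of phase can leave the team with payoff $0$ next to the outer wall, which it then crosses at no cost. Crossing a wall inwards always requires a move against the team's interest.

**Lemma 5.** There is an absolute constant $K\ge18$ such that, if $k\le72h$, the stationary distribution of $\mathcal R(h,a)$ satisfies
$$\pi(\ell\le3h)\le B\left(\frac{Kh}{ke^{a\beta}}\right)^h .$$

*Proof.* Put $b=e^{a\beta}$. We may assume $m\le kb$, since otherwise the bound exceeds $1$.

The pair $(\ell,\phi)$ is a Markov chain. We call $N$ times a transition probability a *rate*. The total rate out of any state is at most $m+k\le5m$. Balancing the flow through a state, we see that a transition $u\to u'$ of rate $\kappa$ implies
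$$\pi(u')\ge\frac{\kappa}{5m}\,\pi(u). \tag{4}$$
At any level $\ell\le6h$, at least $m/6$ players would raise the level by flipping. If raising the level does not lower $f$, it therefore happens at rate at least $m/12$.

Fix $s\equiv1\pmod3$ with $3h+1\le s\le6h-2$. By (4), $\pi(s,0)\le60\,\pi(s+1,0)$.

Consider the set $U=\{(s,0),(s+1,0)\}$. From each of its states, the rate of leaving $U$ is at most $m/b+k\le2k$. The set is entered from $(s,1)$ at rate $k/2$. Hence $\pi(s,1)\le4\pi(U)\le244\,\pi(s+1,0)$, and so
$$\pi(\ell=s)\le304\,\pi(s+1,0).$$

The transition $(s+1,0)\to(s+1,1)$ has rate at least $k/2$. The transitions $(s+1,1)\to(s+2,1)$ and $(s+2,1)\to(s+3,1)$ have rates at least $m/12$. By (4), the flow from level $s+2$ to level $s+3$, measured in rates, is at least
$$\frac m{12}\cdot\frac1{60}\cdot\frac k{10m}\cdot\frac{\pi(\ell=s)}{304}=\frac{k}{K_1}\,\pi(\ell=s),$$
where $K_1$ is an absolute constant. The opposite flow is equal to it, and is at most $(m/b)\,\pi(\ell=s+3)$. Applying this to all $h$ values of $s$ gives
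$$\pi(\ell=3h+1)\le(K_1m/(kb))^h.$$

Finally, (4) gives $\pi(\ell=j)\le60\,\pi(\ell=j+1)$ for $0\le j\le3h$, except that an extra factor $B$ is needed at $j=3h-1$. Therefore $\pi(\ell\le3h)\le2\cdot60^{3h+1}B\,\pi(\ell=3h+1)$. The lemma follows with $K=120\cdot60^3\cdot18K_1$. ∎

**Theorem 6 (Expected social welfare).** Let $k\le72h$. In $\mathcal R(h,a)$, for every $\mathbf z$, at most a $2e^{-h}$ fraction of team profiles have $f<1$. Nevertheless,
$$\mathbf E_\pi[W]\le n\left(a+B\Big(\frac{Kh}{ke^{a\beta}}\Big)^h\right).$$
In particular, take $n\ge36$, $k=1$, $h=\lfloor n/18\rfloor$ and $a=2/h$. Then $\mathbf E_\pi[W]\ge n(1-2e^{-h})$ at $\beta=0$, while $\limsup_{\beta\to\infty}\mathbf E_\pi[W]\le72$.

*Proof.* The first claim is Hoeffding's inequality. The second follows from Lemma 5, because $f\le a$ whenever $\ell\ge3h$. For the last claim, $\pi$ is uniform at $\beta=0$. For general $\beta$, the second term in the parentheses equals $(Kh)^he^{-\beta}$, and $na\le72$. ∎

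In this last example, the dissenter's own move never changes the team's payoff by more than $O(1/n)$.

A ratchet works when its block has size at most a small multiple of $kB$. To obtain one game that is slow for all large $\beta$, we use ratchets of all sizes and give priority to the larger ones.

**Theorem 7 (Lower bound on mixing time).** There are absolute constants $n_0,\beta_0,c>0$ with the following property. For all $n\ge n_0$ and $1\le k\le n$, there is an $(n,k)$-team game with $f\in\{0,1\}$ such that
$$t_{\rm mix}\ge ne^{c\Gamma}\qquad\text{for every }\beta\ge\beta_0 .$$
The dissenters can be taken hostile or indifferent.

*Proof.* Let $h_{\max}$ be the largest power of two with $36h_{\max}\le n$, so that $n<72h_{\max}$. For each $h\in\{1,2,4,\dots,h_{\max}\}$, take a block of $18h$ team players, with the blocks disjoint. Let $\ell_h$ be the level of this block. Define $f$ to be the utility of $\mathcal R(h,1)$ for the largest $h$ with $\ell_h\ge3h$. If there is no such $h$, let $f=1$.

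*Choice of a block.* Fix $\beta\ge\beta_0$. Let $h$ be the largest index for which $y:=kB/(Kh)\ge e^2$. Either $h=h_{\max}$, or $y<2e^2$. By taking $n_0$ and $\beta_0$ large, we ensure that $h$ exists, that $k\le72h$, and that $h$ exceeds any prescribed absolute constant.

In both cases,
$$h\log y=\Omega(\Gamma). \tag{5}$$
Indeed, if $y<2e^2$, then $h\ge kB/(2e^2K)\ge\Gamma/(2e^2K)$. If $h=h_{\max}$, then $\Gamma\le72h\log(1+Ky)=O(h\log y)$.

*Comparison with one ratchet.* Let $\Omega_0$ be the set of profiles with $\ell_h\ge3h+1$ and $\ell_{h'}\le3h'-2$ for all indices $h'>h$. On $\Omega_0$ and its neighbors, the utilities agree with those of $\mathcal R(h,1)$. The two dynamics can therefore be coupled to agree until they leave $\Omega_0$.

Let $\pi'$ be the stationary distribution of $\mathcal R(h,1)$. Under $\pi'$, the team players outside block $h$ are uniform. Lemma 5 and Hoeffding's inequality give
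$$\pi'(\ell_h\le3h)\le Kh\,y^{1-h},\qquad \pi'(\ell_{h'}\ge3h'-1)\le4e^{-h'}\quad(h'>h).$$

The level of a block with index $j$ can change only when one of its players is selected, which has probability $18j/N$. Also, the stationary flow into each of the displayed events equals the flow out of it. Hence the stationary chain of $\mathcal R(h,1)$ is outside $\Omega_0$ at some time up to $t$ with probability at most $(1+t/N)\xi$, where
$$\xi=18Kh^2y^{1-h}+\sum_{h'>h}72h'e^{-h'}\le2y^{-h/2}.$$
The last inequality holds for large $h$. For the sum, note that it is empty unless $y<2e^2$, and that $h'\ge2h$.

*Conclusion.* Let $S$ be the event that a strict majority of block $h$ plays $1$. Complementing this block preserves all utilities in both games. Thus $\pi(S)\le1/2$, and $\pi'(S)\ge(1-\xi)/2\ge1/3$.

Start our game from $\pi'(\cdot\mid S)$. The chain cannot leave $S$ while it stays in $\Omega_0$. So it lies in $S$ at time $t$ with probability at least $1-3(1+t/N)\xi$. This is at least $4/5$ whenever $1+t/N\le1/(15\xi)$, and then $d(t)>1/4$. For large $h$ we obtain
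$$t_{\rm mix}\ge N(y^{h/2}/30-1)\ge ny^{h/4},$$
and (5) completes the proof. ∎

## 5 General team games

We now bound the harm that dissenters can do in any team game.

**Theorem 8 (Expected social welfare).** Consider an $(n,k)$-team game, and let $\beta\ge0$, $a\in[0,1]$ and $\varepsilon\in(0,1)$. Suppose that, for every $\mathbf z$, at most an $\varepsilon$ fraction of team profiles have $f(\mathbf x,\mathbf z)\le a$. Then
$$\pi(f\le a)\le\frac{k(\beta+2)e^{a\beta}}{\log(1/\varepsilon)},
\qquad\text{and hence}\qquad
\mathbf E_\pi[W]\ge na\left(1-\frac{k(\beta+2)e^{a\beta}}{\log(1/\varepsilon)}\right).$$

*Proof.* Represent $\pi$ by densities $p_{\mathbf z}$, and put $g_{\mathbf z}=p_{\mathbf z}/w_{\mathbf z}$. Stationarity reads $A_{\mathbf z}g_{\mathbf z}=k(pD-p)_{\mathbf z}$. We pair both sides with $\log g_{\mathbf z}=\log p_{\mathbf z}-\beta f$ and sum over $\mathbf z$.

For the left side, use (2), the inequality $(s-t)(\log s-\log t)\ge4(\sqrt s-\sqrt t)^2$, and Theorem 2. They give $\langle\log g,Ag\rangle\ge2\,\mathrm{Ent}(g)$.

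On the right side, the term containing $f$ contributes at most $k\beta$. To bound the other term, note that one dissenter's update replaces two densities $\alpha_0,\alpha_1$ by $\alpha_0',\alpha_1'\ge0$ with the same sum $\alpha$. Moreover,
$$\sum_j(\alpha_j'-\alpha_j)\log\alpha_j\le\alpha\log\alpha-\sum_j\alpha_j\log\alpha_j\le\alpha\log2 .$$
So this term contributes at most $k\log2$, and
$$\sum_{\mathbf z}\mathrm{Ent}(g_{\mathbf z})\le k(\beta+\log2)/2.$$

Now apply the entropy inequality $\mathbf E[g\psi]\le\mathrm{Ent}(g)+\mathbf Eg\,\log\mathbf Ee^\psi$ with $\psi=\log(1/\varepsilon)\mathbf 1_{f\le a}$. Here $\mathbf Ee^\psi\le2$ and $\sum_{\mathbf z}\mathbf Eg_{\mathbf z}\le1$, so
$$\log(1/\varepsilon)\sum_{\mathbf z}\mathbf E[g_{\mathbf z}\mathbf 1_{f\le a}]\le k(\beta+\log2)/2+\log2\le k(\beta+2).$$
Since $p\le e^{a\beta}g$ on $\{f\le a\}$, the theorem follows. ∎

The ratchet shows that a term of order $ke^{a\beta}$ is needed here. Let $0<a<1$ and $h=\lfloor ke^{a\beta}/(e^2K)\rfloor$, and suppose that $\max\{k,\beta\}\le h\le n/18$. Then $\mathcal R(h,a)$ satisfies the hypothesis with $\varepsilon=2e^{-h}$, and yet Lemma 5 gives $\pi(f\le a)\ge1-e^{-h}$.

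**Theorem 9 (Upper bound on mixing time).** There is an absolute constant $C$ such that, for every $(n,k)$-team game and every $\beta\ge0$,
$$t_{\rm mix}\le64\,ne^\beta\log n+ne^{C\Gamma}.$$

*Proof.* Set
$$t_1=\lceil32NB\log n\rceil,\qquad M=\lceil78\,\Gamma N/k\rceil,\qquad T=N+9M .$$
Let $p_t$ and $p_t'$ be the distributions at time $t$ from two starting profiles. Suppose that $t\ge t_1$ and $\|p_t-p'_t\|_{\rm TV}\ge1/4$. Then $r=(p_t-p_t')_+$ and $r'=(p_t'-p_t)_+$ both have mass at least $1/4$.

Lemma 13 below gives
$$rP^T\ge e^{-1500\Gamma}\eta,\qquad r'P^T\ge e^{-1500\Gamma}\eta',$$
where the nonnegative measures $\eta$ and $\eta'$ are within $L^1$ distance $1/4$ of the same probability distribution. Hence $\min\{\eta,\eta'\}$ has mass at least $1/2$. Since $p_{t+T}-p'_{t+T}=rP^T-r'P^T$, we get
$$\|p_{t+T}-p'_{t+T}\|_{\rm TV}\le\|p_t-p'_t\|_{\rm TV}-\tfrac12e^{-1500\Gamma}.$$
Therefore $t_{\rm mix}\le t_1+\lceil2e^{1500\Gamma}\rceil T$. The theorem follows because $N\le2n$, $T=O(n\Gamma)$ and $\Gamma\ge\log2$. ∎

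Theorems 7 and 9, together with (1), determine the worst case.

**Corollary 10.** For $n\ge n_0$, $1\le k\le n$ and $\beta\ge\beta_0$, the largest mixing time among $(n,k)$-team games is
$$\exp\Big(\Theta\big(\log n+n\log(1+ke^\beta/n)\big)\Big).$$
In this range, it is polynomial in $n$ if and only if $ke^\beta=O(\log n)$.

### 5.1 Technical lemmas

The first lemma shows that, after a short initial period, the dissenters cannot keep the team concentrated on a very small set.

**Lemma 11.** From any starting profile, $V(p_t)\le e^{31\Gamma}$ for all $t\ge t_1$.

*Proof.* Let $p$ be a probability distribution. Since $G_{\mathbf z}\preceq(\mathcal N+I)^{-1}$, we have $V(p)\le\|p\|^2\le2^n$.

For $\lambda>0$, split the Fourier expansion of each $p_{\mathbf z}$ at degree $\lambda$. By Theorem 1 and Hölder's inequality,
$$\sum_{|S|\le\lambda}\hat p_{\mathbf z}(S)^2\le3^\lambda\|p_{\mathbf z}\|_{4/3}^2\le3^\lambda\|p_{\mathbf z}\|_1\|p_{\mathbf z}\|_2.$$
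Summing over $\mathbf z$, we obtain
$$V(p)\le\|p\|^2/\lambda+3^\lambda\|p\|. \tag{6}$$

*A team step.* Fix $\mathbf z$. The symmetric operator $w^{-1/2}Aw^{-1/2}$ has eigenvalues $\mu_j\in[0,n]$. Let $b_j$ be the coordinates of $w^{-1/2}p_{\mathbf z}$ in an orthonormal eigenbasis. The contribution of $\mathbf z$ to $V(p)$ is $\sum_jb_j^2/(\mu_j+k)$, and applying $Q$ multiplies $b_j$ by $1-\mu_j/n$. We have
$$\frac{(1-\mu_j/n)^2}{\mu_j+k}\le\frac{1-\mu_j/n}{\mu_j+k}=\frac{N/n}{\mu_j+k}-\frac1n,
\qquad \sum_jb_j^2\ge\frac{\mathbf E[p_{\mathbf z}^2]}B .$$
Consequently,
$$\frac nNV(pQ)\le V(p)-\frac{\|p\|^2}{NB}.$$

*A dissenter step.* An update redistributes mass within pairs of profiles, so $\|pD\|^2\le2\|p\|^2$. Put $L=e^{20kB}$, and note that $L\ge8(kB)^29^{8kB}$. Applying (6) to $pD$ with $\lambda=8kB$ gives
$$kV(pD)\le\frac{\|p\|^2}{4B}+\sqrt2\,k3^\lambda\|p\|\le\frac{\|p\|^2}{2B}+2k^2B9^\lambda\le\frac{\|p\|^2}{2B}+\frac L{4B}.$$
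By convexity of $V$, the two estimates combine to give
$$V(pP)\le V(p)-\frac{2\|p\|^2-L}{4NB}. \tag{7}$$

*Iteration.* If $V(p)<L$, then (7) gives $V(pP)\le2L$. Suppose instead that $V=V(p)\ge L$. Use (6) with $\lambda=\frac13\log V$. Since $\lambda9^\lambda\le e^{3\lambda}=V$,
$$V\le2\|p\|^2/\lambda+\lambda9^\lambda/4\le2\|p\|^2/\lambda+V/4 .$$
Thus $\|p\|^2\ge\frac18V\log V$. We also have $\|p\|^2\ge V\ge L$, so (7) yields
$$\log V(pP)\le\Big(1-\frac1{32NB}\Big)\log V(p).$$
Initially $\log V\le n\log2$. It follows by induction that $V(p_t)\le2L$ for all $t\ge t_1$. Finally, $\min\{2^n,2L\}\le e^{21\min\{n,kB\}}\le e^{31\Gamma}$ by (1). ∎

The next lemma is the weak Harnack inequality. It accounts for the form of $\Gamma$.

**Lemma 12.** Fix $\mathbf z$. If $v>0$ and $Av+kwv\ge0$, then $\|v\|_{1/2}\le e^{12\Gamma}\|v\|_{-1/2}$.

*Proof.* Let $0<|\theta|\le1/2$ and $\Delta_i=|\log v-\log v^{(i)}|$. Multiply the hypothesis by $v^{\theta-1}$ and average. By (2) and $c_i\ge1/2$,
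$$\frac14\mathbf E\sum_iJ_i\le kB\,\mathbf Ev^\theta,\qquad\text{where } J_i=(v-v^{(i)})\big((v^{(i)})^{\theta-1}-v^{\theta-1}\big)\ge0 .$$
We can rewrite and bound $J_i$ as
$$J_i=4(vv^{(i)})^{\theta/2}\sinh\frac{\Delta_i}2\,\sinh\frac{(1-\theta)\Delta_i}2\ \ge\ 4v^\theta\sinh^2\frac{\Delta_i}4 .$$
Here we used $(vv^{(i)})^{\theta/2}\ge v^\theta e^{-\Delta_i/4}$ and $\sinh(\Delta_i/2)\ge e^{\Delta_i/4}\sinh(\Delta_i/4)$.

Let $\nu$ be the distribution proportional to $v^\theta$. We have shown that $\mathbf E_\nu\sum_i\sinh^2(\Delta_i/4)\le kB$. The function $t\mapsto\sinh^2(\sqrt t/4)$ is convex and increasing, so Jensen's inequality gives
$$\mathbf E_\nu\sum_i\Delta_i^2\le16n\sigma^2,\qquad\text{where }\sigma=\operatorname{arsinh}\sqrt{kB/n}.$$

Put $H(\theta)=\mathrm{Ent}(v^\theta)/\mathbf Ev^\theta$. We have $(v^{\theta/2}-(v^{(i)})^{\theta/2})^2\le(v^\theta+(v^{(i)})^\theta)\,\theta^2\Delta_i^2/4$, so Theorem 2 gives
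$$H(\theta)\le\frac{\theta^2}4\,\mathbf E_\nu\sum_i\Delta_i^2\le4n\sigma^2\theta^2 .$$
Also $H(\theta)\le n$, because $H(\theta)$ is the relative entropy of $\nu$ with respect to the uniform distribution.

The function $\log\|v\|_\theta$ extends continuously through $\theta=0$ and has derivative $H(\theta)/\theta^2$. Hence
$$\log\frac{\|v\|_{1/2}}{\|v\|_{-1/2}}\le2n\int_0^{1/2}\min\{4\sigma^2,\theta^{-2}\}\,d\theta\le\min\{4n\sigma^2,\,8n\sigma\}.$$
If $kB\le n$, then $4n\sigma^2\le4kB\le6\Gamma$. Otherwise $\sigma\le\frac32\log(1+kB/n)$, and so $8n\sigma\le12\Gamma$. ∎

In the last lemma, $w$, $G$ and $\gamma$ refer to $\mathbf z=\mathbf 0$. We regard $\gamma$ as a distribution on the profiles with $\mathbf z=\mathbf 0$.

**Lemma 13.** Let $p_t$ be the distribution at a time $t\ge t_1$, and let $0\le r\le p_t$ have mass at least $1/4$. Then $rP^T\ge e^{-1500\Gamma}\eta$ for some $\eta\ge0$ with $\|\eta-\gamma\|_1\le1/4$.

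*Proof.* We use (1) throughout, in particular in the form $e^\Gamma\ge2$.

*Bringing the dissenters to $\mathbf 0$.* In $N$ steps, each dissenter is selected exactly once with probability
$$\frac{N!}{n!}N^{-k}(n/N)^n\ge(2e)^{-k}.$$
A selected dissenter plays $0$ with probability at least $1/(1+B)$, whatever the past. So the density $q=(rP^N)_{\mathbf 0}$ satisfies
$$\mathbf Eq\ge\tfrac14\big(2e(1+B)\big)^{-k}\ge e^{-6\Gamma}.$$

*A lower bound at a random time.* Let $v=Gq>0$. Since $\mathbf Eq=k\mathbf E[wv]$, we have $\mathbf Ev\ge e^{-7\Gamma}$. By Lemma 11 and the monotonicity of $V$,
$$\mathbf Ev^2\le\langle v,(A+kw)v\rangle=\langle q,Gq\rangle\le V(p_{t+N})\le e^{31\Gamma}.$$
Hölder's inequality gives $\|v\|_{1/2}\ge(\mathbf Ev)^3/\mathbf Ev^2\ge e^{-52\Gamma}$. Lemma 12 then gives $\mathbf Ev^{-1/2}\le e^{32\Gamma}$.

Put $\delta=e^{-74\Gamma}$ and $S=\{v\ge\delta\}$. By Markov's inequality, the complement of $S$ has uniform measure at most $e^{-5\Gamma}\le1/(16B)$. Since $\gamma\le B$, the set $S$ has $\gamma$-measure at least $15/16$. By (3),
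$$\sum_s\omega_s\,qQ^s=kwv\ge\delta\gamma\mathbf 1_S .$$

*Passing to a fixed time.* Split $\gamma\mathbf 1_S$ pointwise in proportion to the terms of this sum. This gives $\gamma\mathbf 1_S=\sum_s\rho_s$ with $0\le\delta\rho_s\le\omega_sqQ^s$. The terms with $s\ge M$ have total mass at most $\delta^{-1}(n/N)^M\le1/16$. Therefore $\rho=\sum_{s<M}\rho_s$ satisfies $\|\rho-\gamma\|_1\le1/8$.

Define $\eta=\sum_{s<M}\rho_sQ^{9M-s}$. Then
$$qQ^{9M}\ge\sum_{s<M}\omega_s(qQ^s)Q^{9M-s}\ge\delta\eta .$$
Summation by parts gives
$$\eta-\rho Q^{9M}=\sum_{j=1}^{M-1}\Big(\sum_{j\le s<M}\rho_s\Big)Q^{9M-j}(I-Q).$$
Each inner sum lies between $0$ and $\gamma$, so its density with respect to $\gamma$ has $L^2(\gamma)$ norm at most $1$. The kernel $Q$ is reversible with spectrum in $[0,1]$, so $Q^l(I-Q)$ has norm at most $1/(l+1)$ on $L^2(\gamma)$. Hence
$$\|\eta-\rho Q^{9M}\|_1\le M/(8M)=1/8.$$
Since $\gamma Q=\gamma$, we also have $\|\rho Q^{9M}-\gamma\|_1\le1/8$. Together these give $\|\eta-\gamma\|_1\le1/4$.

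Finally, $P\ge\frac nNQ$ entrywise, and $Mk/n\le158\Gamma$. Thus
$$rP^T\ge(n/N)^{9M}qQ^{9M}\ge e^{-9Mk/n}\delta\eta\ge e^{-1500\Gamma}\eta .\qquad ∎$$

## 6 Conclusions and open problems

The OR and XOR games mix in polynomial time for $\beta=O(\log n)$, as does every team with payoffs in $[0,1]$. We have shown that this guarantee depends on unanimity. For large $n$ and $\beta$, the worst-case mixing time with $k\le n$ dissenters is governed by the exponent $n\log(1+ke^\beta/n)$. Dissenters who toss coins already attain this exponent up to a constant factor, so strategic opposition adds nothing to its order.

Several questions remain. Our lower bound needs $\beta$ above a large constant, and we do not know the correct exponent as $\beta\to0$. A factor of order $\beta$ separates Theorem 8 from the ratchet example. It would also be useful to treat larger strategy sets, and to identify natural classes of team utilities, such as monotone or submodular ones, that admit no ratchet.

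## References

[1] V. Auletta, D. Ferraioli, F. Pasquale, P. Penna, G. Persiano. Convergence to equilibrium of logit dynamics for strategic games. *Algorithmica*, 2016. arXiv:1212.1884.

[2] V. Auletta, D. Ferraioli, F. Pasquale, G. Persiano. Mixing time and stationary expected social welfare of logit dynamics. arXiv:1002.3474, 2010.

[3] C. Avin, M. Koucký, Z. Lotker. How to explore a fast-changing world. *ICALP*, 2008.

[4] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 1970.

[5] L. E. Blume. The statistical mechanics of strategic interaction. *Games and Economic Behavior*, 1993.

[6] P. N. Brown, H. P. Borowski, J. R. Marden. Are multiagent systems resilient to communication failures? arXiv:1710.08500, 2017.

[7] O. Candogan, A. Ozdaglar, P. A. Parrilo. Dynamics in near-potential games. *Games and Economic Behavior*, 2013.

[8] G. P. Harmer, D. Abbott. Losing strategies can win by Parrondo's paradox. *Nature*, 1999.

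[9] H. Jaleel, W. Abbas, J. S. Shamma. Robustness of stochastic learning dynamics to player heterogeneity in games. *IEEE CDC*, 2019.

[10] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[11] A. Maddux et al. Finite-time convergence to an $\epsilon$-efficient Nash equilibrium in potential games. arXiv:2405.15497, 2024.

[12] D. A. Levin, Y. Peres, E. L. Wilmer. *Markov Chains and Mixing Times*. AMS, 2009.

[13] J. Moser. On Harnack's theorem for elliptic differential equations. *Communications on Pure and Applied Mathematics*, 1961.

[14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[15] K. Paarporn, B. Canty, P. N. Brown, M. Alizadeh, J. R. Marden. The impact of complex and informed adversarial behavior in graphical coordination games. arXiv:1909.02671, 2019.

[16] P. Reimann. Brownian motors: noisy transport far from equilibrium. *Physics Reports*, 2002.

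[17] L. Saloff-Coste, J. Zúñiga. Merging for inhomogeneous finite Markov chains, part II: Nash and log-Sobolev inequalities. *Annals of Probability*, 2011.

[18] V. Shah, J. R. Marden. On the fragility of efficiency: uncoupled learning with a deviant. arXiv:2610.06548, 2026.

[19] B. von Stengel, D. Koller. Team-maxmin equilibria. *Games and Economic Behavior*, 1997.
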